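# Solution Validation for Chance-Constrained Two-Stage Stochastic Programs via a Vector Feige Inequality

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, up to constant factors, how reliably a sample average approximation (SAA) bounds the optimal value of a stochastic program from below when one sample serves both the objective and the constraints. We assume $N$ independent, identically distributed scenarios, a nonnegative recourse cost, and $r$ chance constraints or expectation constraints with nonnegative integrands. The SAA problem is relaxed by dividing all sample sums by $N+\delta$ in place of $N$. We prove that the worst-case probability of obtaining a lower bound is $\min\{1,(\delta-r)_+\}\min\{1,\delta/\sqrt N\}^{r}$, up to factors depending only on $r$. This gives the order of the number of replications needed by any distribution-free validation rule that uses only the SAA optimal values. It also extends Feige's inequality, for identically distributed summands, from numbers to vectors. The proof rests on a determinant identity, which further yields a local limit lower bound for mean-zero random walks without variance or lattice assumptions. Finally, a one-bus example shows that the combined validation procedure proposed for unit commitment can fail under independent sampling.**

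***Index Terms*—Chance-constrained Optimization, Sample Average Approximation, Solution Validation, Feige's Inequality, Unit Commitment.**

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $N$, $M$ | Scenarios per SAA problem; number of replications. |
| $r$, $m$ | Number of stochastic constraints; $m=r+1$. |
| $\delta$, $1-\tau$ | Slack of the SAA problem; confidence level. |
| $v^*$, $\hat v$ | Optimal values of the true and SAA problems. |
| $\theta_m(N,\delta)$ | Worst-case probability defined in (3). |

Inequalities between vectors are coordinatewise, and $|\cdot|$ is the Euclidean norm.

## I. INTRODUCTION

A system operator who schedules generators from sampled wind scenarios needs to know how far the schedule is from optimal. A given schedule can be evaluated by simulation. The harder task is to certify that no feasible schedule is much cheaper, which requires a statistical lower bound on the optimal cost.

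Such bounds are well understood when only one function is sampled. For two-stage programs, Mak, Morton and Wood [2] used the fact that the expected SAA value is at most the true value. For chance-constrained programs with a deterministic objective, Nemirovski and Shapiro [3] used an order statistic of replicated SAA values. That method was developed further in [4] and [5]. Programs with expectation constraints were treated by large deviations and Lagrangian bounds in [6], and by asymptotic empirical likelihood in [7].

Wang, Guan and Wang [1] formulated unit commitment with both a recourse cost and chance constraints on wind utilization. They validate solutions by averaging order statistics whose rank is computed as in [5]. That rank accounts for the event that an optimal schedule is feasible for the sample. In the combined model, the same sample must also not overstate the cost of that schedule. These events can conflict, because windy scenarios lower the shortage cost while violating the utilization requirement.

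The underlying question is how likely several nonnegative sample sums are to stay below, or barely above, their means at the same time. For one sum, Feige [8] proved a constant lower bound when the allowed excess is the mean of one summand. The sharp constant $1/e$ was obtained in [10] and [11] from a theorem of Vlassis and Thomas [9], and Ling [12] proved the more general conjecture of Samuels. These scalar bounds are too small to combine by a union bound. In dimension $k$, Beck [13] proved that a randomly signed sum of $N$ unit vectors has norm at most $\sqrt k$ with probability at least $c_kN^{-k/2}$; see also [14]. His theorem concerns bounded symmetric steps.

In this paper, we answer the question up to dimension-dependent constants for independent, identically distributed (i.i.d.) nonnegative vectors with finite means. The answer covers every sample size and every slack. To our knowledge, neither the threshold on the slack nor the rate below slack $\sqrt N$ was known. The main tool is a smoothing of the law of a random walk whose maximum lies exactly at the mean. In dimension one it is, up to normalization, the zero-bias transformation of Goldstein and Reinert [15].

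The paper proceeds as follows. Section II formulates the problem. Section III states the main inequality and its consequences for validation. Section IV presents the determinant identity and two further applications. Section V gives the unit commitment example, and Section VI concludes. The longer proofs are in the appendices.

## II. MATHEMATICAL FORMULATION

### A. Problem Formulation

The true problem is

$$v^*=\inf_{x\in\mathcal X}\{f(x)+E\,g_0(x,\xi):\ E\,g_j(x,\xi)\le b_j,\ j=1,\dots,r\}.\tag{1}$$

The set $\mathcal X$ and the real function $f$ are arbitrary. The functions $g_0,\dots,g_r$ are nonnegative and measurable in $\xi$, and $v^*$ is finite. A chance constraint is the case in which $g_j$ indicates violation and $b_j$ is the risk level. Policies 1 and 3 of [1] have $r=1$, while Policy 2 has one constraint per operating hour.

For i.i.d. scenarios $\xi^1,\dots,\xi^N$ and $\delta\ge0$, the SAA problem is

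$$\hat v=\inf_{x\in\mathcal X}\Big\{f(x)+\frac{\sum_{i}g_0(x,\xi^i)}{N+\delta}:\ \frac{\sum_{i}g_j(x,\xi^i)}{N+\delta}\le b_j,\ j=1,\dots,r\Big\}.\tag{2}$$

We set $\inf\emptyset=\infty$ and assume that $\hat v$ is measurable. The slack acts as $\delta$ additional scenarios with no cost and no violation. The SAA problem of [1] has $\delta=0$.

### B. Validation Rules

A *validation rule* is a measurable, extended-real function $\Gamma$ of $M$ independent copies of $\hat v$. It may depend on $N,\delta,r$ and $\tau$, but not on the program. It is *valid* if $\Pr\{\Gamma\le v^*\}\ge1-\tau$ for every program (1).

The quantity that governs validity is

$$\theta_m(N,\delta)=\inf\ \Pr\Big\{\sum_{i=1}^NZ_i\le(N+\delta)\mu\Big\},\tag{3}$$

where the infimum is over all i.i.d. vectors $Z_i\in\mathbb R^m_+$ with finite mean $\mu$.

## III. SOLUTION VALIDATION

### A. The Vector Inequality

**Theorem 1:** For each $m\ge1$ there are constants $0<c_m\le C_m<\infty$ such that, for all $N\ge1$ and $\delta\ge0$,

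$$c_m\psi\le\theta_m(N,\delta)\le C_m\psi,\qquad \psi=\min\{1,(\delta-m+1)_+\}\,\min\Big\{1,\frac{\delta}{\sqrt N}\Big\}^{m-1}.\tag{4}$$

The upper bound already holds when the infimum is restricted to $\{0,1\}$-valued vectors.

*Proof:* See Appendix B. ∎

In particular, $\theta_m(N,\delta)>0$ exactly when $\delta>m-1$. At the smallest integer slack above this threshold,

$$\Pr\Big\{\sum_{i=1}^NZ_i\le(N+m)\mu\Big\}\ge c_mN^{-(m-1)/2}.$$

For $m=1$ this is Feige's inequality for i.i.d. summands, without the sharp constant.

### B. Number of Replications

**Theorem 2:** Let $\theta=\theta_{r+1}(N,\delta)$ and $0<\tau<1$.

(a) The infimum of $\Pr\{\hat v\le v^*\}$ over all programs (1) equals $\theta$.

(b) The $L$th smallest of $M$ SAA values is a valid rule if and only if

$$\sum_{i=0}^{L-1}\binom Mi\theta^i(1-\theta)^{M-i}\le\tau.\tag{5}$$

(c) If $(1-\theta)^M>\tau$, then every valid rule has $\Gamma(v,\dots,v)=-\infty$ for all real $v$.

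*Proof:* (a) Take a feasible $x$ of cost at most $v^*+\eta$, and apply (3) to $(g_0,\dots,g_r)(x,\xi)$. With probability at least $\theta$, the point $x$ is feasible in (2) and has sample cost at most $v^*+\eta$. Letting $\eta\downarrow0$ gives $\Pr\{\hat v\le v^*\}\ge\theta$.

Conversely, given a nonnegative vector $Z=(Z^0,\dots,Z^r)$ with mean $\mu$, take one decision with $g_j=Z^j$ and $b_j=\mu_j$. Then $\{\hat v\le v^*\}$ is the event in (3).

(b) The number of replications with $\hat v\le v^*$ is binomial. The left side of (5) is continuous and nonincreasing in $\theta$, so (a) gives the claim.

(c) Choose $Z$ for which the event in (3) has probability $p$ with $(1-p)^M>\tau$. Fix $w<v$ and $B>0$, set $b_j=\mu_j$, and take two decisions. The first has $f=v$ and all $g_j=0$. The second has $f=w-B\mu_0$, $g_0=BZ^0$, and $g_j=Z^j$ for $j\ge1$. Thus $v^*=w$.

Outside the event in (3), the second decision is either infeasible in (2) or has a sample cost tending to infinity with $B$. For large $B$, all $M$ values therefore equal $v$ with probability greater than $\tau$. Validity forces $\Gamma(v,\dots,v)\le w$, and $w<v$ was arbitrary. ∎

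A rule as in (c) certifies nothing even for a deterministic program. For $\delta\le r$, this is the case however many replications are used. For $\delta>r$, the least number that avoids it is $M^*=\lceil\ln\tau/\ln(1-\theta)\rceil$, and the minimum of $M^*$ values is valid.

For $r+1\le\delta\le\sqrt N$ and $\tau\le1/2$, Theorem 1 gives

$$M^*\asymp(\sqrt N/\delta)^{r}\,\ln(1/\tau),\tag{6}$$

with constants depending only on $r$. Here we also use $\theta\le e^{-1/2}$ for $\delta\le N$. To see this, let one coordinate equal $B$ with probability $1/B$ and zero otherwise, and let $B\downarrow N+\delta$.

### C. An Explicit Procedure

The constants in Theorem 1 are effective but not optimized. At slack of order $\sqrt N$, a short argument from known results gives a usable constant.

**Proposition 1:** $\theta_m(N,\delta)\ge e^{-m}-\exp\{-\delta^2/(2(N+\delta))\}$.

*Proof:* Feige's inequality [10], [11] states that a sum of $l$ independent nonnegative variables of mean one is less than $l+1$ with probability at least $1/e$.

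Draw a Poisson number $N'$ of vectors, with $EN'=N+\delta$. Each coordinate of their sum is a sum of $l$ i.i.d. nonnegative variables, for every $l$. Letting $l\to\infty$ shows that it is at most its mean with probability at least $1/e$.

These $m$ events are decreasing events of a Poisson process, and such events are positively correlated [17, Ch. 20]. They therefore hold together with probability at least $e^{-m}$. If also $N'\ge N$, the event in (3) occurs. Chernoff's bound gives $\Pr\{N'<N\}\le\exp\{-\delta^2/(2(N+\delta))\}$. ∎

A valid procedure is as follows.

1. Choose $\delta$ so that the bound of Proposition 1, with $m=r+1$, is positive.
2. Choose $M$ and $L$ that satisfy (5) with this bound in place of $\theta$.
3. Solve $M$ independent copies of (2) and report the $L$th smallest value.

For example, $r=1$, $N=10^4$, $\delta=310$, $M=23$ and $L=1$ give 95% confidence.

## IV. A DETERMINANT IDENTITY

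### A. The Identity

Let $X_1,\dots,X_n$ be i.i.d. in $\mathbb R^d$ with a density and mean zero, where $n\ge d+1$. Write $S_l=X_1+\dots+X_l$. For $J\subset\{1,\dots,n\}$, let $X_J$ be the matrix with columns $X_j$, $j\in J$, and define

$$\Pi_J=\sum_{j\in J}[0,1]X_j,\qquad S_{J^c}=\sum_{i\notin J}X_i,\qquad F_J=S_{J^c}+\Pi_J.$$

The smoothed law is

$$A(y)=E\sum_{|J|=d}|\det X_J|\,\mathbf 1\{y\in F_J\}=E\,\kappa(y-S_{n-d}),\tag{7}$$

where, with $J_0=\{1,\dots,d\}$,

$$\kappa(z)=\binom ndE\big[|\det X_{J_0}|\,\mathbf 1\{z\in\Pi_{J_0}\}\big].$$

If the steps lie in a closed convex set $\mathcal C$, then $0\in\mathcal C$ and $\kappa$ vanishes outside $d\,\mathcal C$.

For a unit vector $u$, define a finite measure on $\mathbb R$ by

$$\nu_u(G)=E\sum_{|I|=d-1}|\det(X_I,u)|\,\mathbf 1\{tu\in F_I\text{ for some }t\in G\}.\tag{8}$$

A set $F_I$ with nonzero weight meets the line $\mathbb Ru$ at most once. The mass $\nu_u(\mathbb R)$ equals the value $A(0)$ for the steps projected onto $u^\perp$. For $d=1$ this mass is one.

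**Lemma 1:** For every unit vector $u$ and every real $s$,

$$A(su)=\int_{(s,\infty)}t\,\nu_u(dt).\tag{9}$$

*Proof:* Let $R=\{tu:t>s\}$ and fix $J$ with $|J|=d$. The translation $S_{J^c}$ has a density and is independent of $X_J$. Almost surely, then, $F_J$ is a nondegenerate parallelepiped, $su$ is not on its boundary, and $R$ meets that boundary only transversally in the relative interiors of facets. Hence $\mathbf 1\{su\in F_J\}$ is the number of exits of $R$ from $F_J$ minus the number of entries.

For $j\in J$ and $I=J\setminus\{j\}$, the two facets parallel to $X_I$ are $F_I$ and $F_I-X_j$. Crossing $F_I$ is an exit exactly when $\det(X_I,X_j)$ and $\det(X_I,u)$ have the same sign. The opposite holds for $F_I-X_j$. Therefore

$$|\det X_J|\,\mathbf 1\{su\in F_J\}=\sum_{j\in J}\det(X_I,X_j)\operatorname{sgn}\det(X_I,u)\,\big[\mathbf 1\{R\text{ meets }F_I\}-\mathbf 1\{R\text{ meets }F_I-X_j\}\big].$$

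Every term is integrable by Hadamard's inequality and independence. The facet $F_I-X_j=S_{J^c}+\Pi_I$ does not depend on $X_j$, while the determinant is linear in $X_j$. Since $EX_j=0$, the terms with the second indicator have expectation zero.

Now sum the remaining terms over $I$ and $j\notin I$, using $\sum_{j\notin I}\det(X_I,X_j)=\det(X_I,S_{I^c})$. If $tu\in F_I$, this determinant equals $t\det(X_I,u)$. This proves (9). ∎

Thus $A$ is nonincreasing along every ray from the origin, and its maximum is $A(0)$. Applying (9) to $u$ and $-u$ also gives, for $s\ge0$,

$$\int_{t>0}t\,d\nu_u=\int_{t<0}|t|\,d\nu_u=A(0),\qquad A(0)-A(su)\le s\,\nu_u([0,\infty)).\tag{10}$$

### B. A Local Limit Lower Bound

The next theorem allows atoms, lattice laws and infinite variance.

**Theorem 3:** Let $X_i$ be i.i.d. with mean zero and values in a closed convex set $\mathcal C\subset\mathbb R^k$. Suppose that their law is not concentrated on a hyperplane, and let $N\ge1$.

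(a) There is a centered ellipsoid $\mathcal E$, depending on the law and on $N$, such that $\Pr\{S_N\in C\mathcal E\}\ge1/2$ and

$$\Pr\{S_N\in G-k\,\mathcal C\}\ge c\,\frac{\operatorname{vol}G}{\operatorname{vol}\mathcal E}\quad\text{for every compact }G\subset\mathcal E.$$

The positive constants $c$ and $C$ depend only on $k$.

(b) We have

$$\Pr\{-S_N\in k\,\mathcal C\}\ge\Big(\frac{k}{48\pi e^5(N+k)}\Big)^{k/2}.\tag{11}$$

For $N\ge k$, this bound is optimal apart from the numerical constant. With any smaller positive dilation factor in place of $k$, the probability can be zero.

*Proof:* See Appendix C. ∎

### C. Scenario Generation

The identity also produces scenario sets that match prescribed means exactly and remain unbiased. Ermakov and Zolotukhin [18] achieved this with weights that may be negative, and Deville and Tillé [19] treated finite populations. In the following construction the weights are nonnegative, and all but $k$ are equal.

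Let $X=\varphi(\xi)\in\mathbb R^k$ have mean zero and a density. Let $N\ge2$, $n=N+k$ and $I=\{N+1,\dots,n\}$. Set $w_1=\dots=w_N=1$, and determine the other weights from $\sum_iw_iX_i=0$. Relative to i.i.d. sampling, let $P^\circ$ have density proportional to

$$|\det X_I|\,\Big(\sum_iw_i\Big)\,\mathbf 1\{w\in[0,1]^n\}.$$

The normalizing constant is positive because $A(0)>0$ (Appendix A).

**Proposition 2:** With $p_i=w_i/\sum_lw_l$, we have $E^\circ\sum_ip_ih(\xi^i)=Eh(\xi)$ for every integrable $h$.

*Proof:* We may assume $Eh=0$. Let $\gamma_i$ be independent standard normal variables, independent of the scenarios. Apply (10) in dimension $k+1$ to the vectors $(X_i,h(\xi^i)+\gamma_i)$, with $u$ the last coordinate vector. It gives $\int t\,d\nu_u=0$.

The set $F_I$ meets $\mathbb Ru$ exactly when $w\in[0,1]^n$. It does so at $t=\sum_iw_i(h(\xi^i)+\gamma_i)$, with weight $|\det X_I|$. The $\gamma_i$ contribute zero in expectation, so exchangeability yields

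$$E\Big[|\det X_I|\,\mathbf 1\{w\in[0,1]^n\}\sum_iw_ih(\xi^i)\Big]=0.\qquad∎$$

For $r=0$, the SAA value with weights $p_i$ consequently has expectation at most $v^*$. The lower bound of [2] thus survives this form of exact moment matching.

## V. A UNIT COMMITMENT EXAMPLE

Consider the model of [1] with one hour, one bus and unit demand. There is one thermal unit, already on, with output $q\in[0,1]$, fuel cost $q^2$, no other costs and no binding ramp limit. Wind output is $1$ with probability $0.1$ and $0$ otherwise. The utilization level is $0.85$, the risk level is $0.1$, and the shortage penalty is $10/9$. The three policies coincide.

Every wind commitment $Q\in[0,1]$ is feasible and costs $(1-Q)^2+Q$, so $v^*=3/4$. Let $\hat p$ be the fraction of windy scenarios in an i.i.d. sample. With $\delta=0$, the sample cost is $(1-Q)^2+Q(1-\hat p)/0.9$.

- If $\hat p<0.1$, the shortage cost is overstated, and $\hat v>3/4$.
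- If $0.1<\hat p\le0.2$, the sampled constraint forces $Q\ge0.85$, and $\hat v\ge0.85\cdot8/9>3/4$.

Hence

$$\Pr\{\hat v\le v^*\}\le\Pr\{\hat p=0.1\}+\Pr\{\hat p>0.2\}=O(N^{-1/2}).$$

For fixed numbers of replications, any average of order statistics therefore exceeds $v^*$ with probability tending to one.

For $N=100$, the rank calculation of [5] uses the binomial probability $0.583$, whereas $\Pr\{\hat v\le v^*\}<0.133$. With $M=20$ and $\tau=0.05$, it selects $L=8$. The eighth smallest value is then a lower bound with probability below $0.003$, against a nominal $0.95$. For fixed $N$ the failure persists if the wind probability is decreased slightly, so that the chance constraint holds strictly.

This example concerns the guarantee under independent sampling. It does not imply that the numerical bounds reported in [1], which use Latin hypercube samples, are incorrect.

## VI. CONCLUSION

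For a fixed number of constraints and i.i.d. scenarios, we determined the order of the worst-case probability that an SAA problem built from one shared sample gives a lower bound. The slack must exceed the number of stochastic constraints. With at least one such constraint, a bounded number of replications suffices only when the slack is at least of order $\sqrt N$.

The limitations concern rules that see only the optimal values of (2). They do not apply to methods that use bounds on the costs or a separate sample for each function. The best constants in Theorem 1, and the case of dependent scenarios, are not settled here.

## APPENDIX A
## NORMALIZATION AND ESTIMATES

Fix $k\ge1$ and $n\ge k+1$. In this appendix, $c$ and $C$ denote positive constants that depend only on $k$. For a random vector $X$, put

$$\tilde X=\frac{X}{\max(1,|X|)},\qquad W=\frac{X}{\sqrt{\max(1,|X|)}},\qquad V=nE[WW^{\mathsf T}].$$

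Note that $|W|^2=|X|\min(1,|X|)$. The following normalization is a scatter functional of the type studied by Maronna [16].

**Lemma 2:** If $X\in\mathbb R^k$ has mean zero and is not concentrated on a hyperplane, then some invertible linear image of $X$ has $V=\mathrm{Id}$.

*Proof:* Let $\phi(t)=t^2/2$ for $t\le1$ and $\phi(t)=t-1/2$ for $t>1$. Minimize $nE\phi(|\Lambda X|)-\ln\det\Lambda$ over matrices with $\det\Lambda>0$. Since $\Lambda\mapsto E|\Lambda X|$ is a norm, the objective tends to infinity as $\|\Lambda\|\to\infty$ or $\det\Lambda\to0$. Thus a minimizer exists.

Put $Y=\Lambda X$. Differentiating along $(\mathrm{Id}+sH)\Lambda$, by dominated convergence, gives $nE[\tilde Y^{\mathsf T}HY]=\operatorname{tr}H$ for every matrix $H$. This says that $V=\mathrm{Id}$ for $Y$. ∎

Call a mean-zero law on $\mathbb R^d$, $d\le k$, *regular* if $V\succeq\mathrm{Id}/2$ and $\operatorname{tr}V\le2k$. Orthogonal projection onto a subspace preserves regularity, since it increases neither $\max(1,|X|)$ nor $|X|\min(1,|X|)$.

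For a regular law, split $X$ according to whether $|X|\le1$. Bounding the small part in $L^2$ and the large part in $L^1$, with each part centered in the case of $S_l$, gives

$$E|X|\le Cn^{-1/2},\qquad E|S_l|\le\sqrt{2k}+4k\quad(l\le n).\tag{12}$$

**Lemma 3:** There are constants $0<c_0\le1\le C_0$, depending only on $k$, such that every regular law with a density on $\mathbb R^d$, $1\le d\le k$, has the following properties.

(a) The integral of $\kappa$ over any unit ball is at most $C$. Its integral along any segment of length at most one is at most $Cn^{(d-1)/2}$.

(b) Both $A(0)$ and $\nu_u(\mathbb R)$, for every unit vector $u$, lie in $[c_0,C_0]$.

(c) $A(y)\ge c_0/2$ whenever $|y|\le\rho:=c_0/(2C_0)$.

*Proof:* (a) Let $D$ be a unit ball, and project $\Pi_{J_0}$ orthogonally along the span of its edges longer than one. The image has volume at most the product of the other edge lengths. Each fiber of $D$ has volume at most $2^d$. Thus

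$$\operatorname{vol}(\Pi_{J_0}\cap D)\le2^d\prod_{j\le d}\min(1,|X_j|).$$

By Hadamard's inequality, $\int_D\kappa\le2^dn^d(E|W|^2)^d\le C$.

A segment of length at most one meets $\Pi_{J_0}$ in length at most $\sum_j\min(1,|X_j|)$. The integral of $\kappa$ along it is therefore at most

$$d\,n^d\,E|W|^2\,(E|X|)^{d-1}\le Cn^{(d-1)/2}.$$

(b) The parallelepiped $\Pi_{J_0}$ contains the one spanned by $\tilde X_1,\dots,\tilde X_d$, which lies within distance $k$ of the origin. Also,

$$|\det X_{J_0}|\,|\det\tilde X_{J_0}|=(\det W_{J_0})^2,\qquad E(\det W_{J_0})^2=d!\det(V/n).$$

By (12), $|S_{n-d}|\le R_0:=2\sqrt{2k}+8k$ with probability at least $1/2$. Hence

$$\int_{|y|\le R_0+k}A(y)\,dy\ge\frac12\binom nd\frac{d!}{n^d}\det V\ge c.$$

Since $A\le A(0)$ by Lemma 1, we obtain $A(0)\ge c$.

For the upper bound, use induction on $d$. The mass $\nu_u(\mathbb R)$ is one if $d=1$, and otherwise it is $A(0)$ for a regular law in dimension $d-1$. So it is at most $C$. By (10), $A(y)\ge A(0)-C$ on the unit ball. By (a) and (7), the integral of $A$ over that ball is at most $C$. This bounds $A(0)$. Both bounds on $\nu_u(\mathbb R)$ follow by projection.

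(c) Combine (b) with (10). ∎

*Smoothing.* Suppose that $X\in\mathcal C$ has mean zero and that $0$ is interior to the convex set $\mathcal C$. Let $U$ be independent of $X$ and uniform on a centered ball inside $\mathcal C$. For $0<\sigma<1$, the vector $(1-\sigma)X+\sigma U$ lies in $\mathcal C$ and has a density and mean zero. It converges to $X$ as $\sigma\downarrow0$. By the portmanteau theorem, a uniform lower bound on the probability that $S_N$ lies in a fixed closed set passes to the limit.

## APPENDIX B
## PROOF OF THEOREM 1

Here $k=m$, and constants depend only on $m$.

### A. Lower Bound

A coordinate with mean zero can be replaced by the constant one without changing the event in (3). After scaling, we may therefore assume $\mu=\mathbf 1$. By smoothing, we may also assume that $Z$ has a density. Markov's inequality and a union bound give

$$\Pr\{Z\le(m+\eta)\mathbf 1\}\ge\eta/(m+\eta)\qquad(\eta>0).\tag{13}$$

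For the value of $n$ specified in each case, take $X=\Lambda(Z-\mathbf 1)$ with $V=\mathrm{Id}$. Define

$$a=\Lambda\mathbf 1,\qquad u=-a/|a|,\qquad\mathcal C_s=\Lambda\mathbb R^m_+-sa\quad(s\in\mathbb R).$$

These sets increase with $s$. They satisfy $\mathcal C_s+\mathcal C_t=\mathcal C_{s+t}$, and $\mathcal C_s=s\,\mathcal C_1$ for $s>0$. We have $X\in\mathcal C_1$, and the probability to be bounded is $p=\Pr\{-S_N\in\mathcal C_\delta\}$. Since $\Pi_J\subset\mathcal C_{|J|}$,

$$tu\in F_J\quad\Longrightarrow\quad-S_{J^c}\in\mathcal C_{|J|-t/|a|}.\tag{14}$$

*1) The case $m\le\delta\le2m$:* Take $n=N+m$. If $t\ge0$ and $\kappa(tu-S_N)>0$, then $-S_N\in\mathcal C_m$, as in (14). Lemma 3 gives

$$\frac{c_0\rho}2\le\int_0^\rho A(tu)\,dt=E\int_0^\rho\kappa(tu-S_N)\,dt\le Cn^{(m-1)/2}p.$$

Since $n\le(m+1)N$, this is the required bound.

*2) The case $\delta>2m$:* Take $n=N+m$ and $G=\{y:|y|\le\rho,\ -y\in\mathcal C_{\delta/2}\}$. If $y\in G$ and $\kappa(y-S_N)>0$, then $-S_N\in\mathcal C_{m+\delta/2}\subset\mathcal C_\delta$. Integrating (7) over $G$ and using Lemma 3 gives $p\ge c\operatorname{vol}G$.

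To estimate this volume, put $\ell=1/(2\sqrt n)$ and let $z$ be a unit vector. In the identity $nE(z\cdot W)^2=1$, the event $|X|<\ell$ contributes at most $1/4$. So does the event $|z\cdot X|<|X|/(2\sqrt m)$, because $\operatorname{tr}V=m$. Some point of $\mathcal C_1$ therefore avoids both events. Shrinking it toward zero gives a unit vector $z'$ with

$$\ell z'\in\mathcal C_1,\qquad|z\cdot z'|\ge1/(2\sqrt m).$$

Start with $z_1=a/|a|$, whose entire nonnegative ray lies in $\mathcal C_1$. Choose $z_2,\dots,z_m$ by this construction, each time with $z$ orthogonal to the vectors already chosen. Then $|\det(z_1,\dots,z_m)|\ge c$.

The convex set $-G$ contains $0$, $\rho z_1$, and $\min\{\rho,\delta\ell/2\}z_j$ for $j\ge2$. Hence $\operatorname{vol}G\ge c\min\{1,\delta/\sqrt N\}^{m-1}$.

*3) The case $\delta=m-1+\eta$ with $0<\eta<1$:* We must show that $p\ge c\eta N^{-(m-1)/2}$. For $N=1$ this follows from (13). For $N\ge2$, take $n=N+m-1$.

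When $|I|=m-1$, the sum $S_{I^c}$ has $N$ terms and is independent of $X_I$. By (8), (12) and (14),

$$\nu_u([-\eta|a|,\infty))\le\binom n{m-1}(E|X|)^{m-1}p\le Cn^{(m-1)/2}p.\tag{15}$$

Put $B=2C_0/(c_0\eta)$ and $s=(m+1)B+1$. There are three possibilities.

- Suppose $|a|\ge B$. By (10), $\nu_u((-\infty,-\eta|a|))\le C_0/(\eta|a|)\le c_0/2$. The left side of (15) is then at least $c_0/2$.

- Suppose $A(su)\le c_0/2$. By (10), $\nu_u([0,\infty))\ge c_0/(2s)\ge c\eta$, and (15) again applies.

- Suppose $|a|<B$ and $A(su)>c_0/2$. For $t\in[s-1,s]$, we have $A(tu)>c_0/2$ and $t/|a|\ge m+1$. Since $n-m=N-1$, integrating over this segment as in Case 1 gives
$$\Pr\{-S_{N-1}\in\mathcal C_{-1}\}\ge cn^{-(m-1)/2}.$$
Independently, $-X_N\in\mathcal C_m$ with probability at least $1/(m+1)$, by (13). Together these events imply $-S_N\in\mathcal C_{m-1}\subset\mathcal C_\delta$.

For $\delta\le m-1$, the lower bound is trivial.

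### B. Upper Bound

A multinomial vector with $l\ge1$ trials and cell probabilities $q_1,\dots,q_m$ is a vector of independent Poisson variables conditioned on their total. A Poisson variable with mean $\lambda$ has all point probabilities at most $\lambda^{-1/2}$. One with mean $l$ equals $l$ with probability at least $1/(e\sqrt l)$. Thus every multinomial point probability is at most

$$e\sqrt l\,\prod_{j=1}^m(lq_j)^{-1/2}.\tag{16}$$

Below, $N_j$ counts the samples equal to the $j$th coordinate vector.

For $\delta\ge m$, let $Z$ be uniform on the coordinate vectors. The event in (3) requires $N_j\le(N+\delta)/m$ for all $j$. Since the counts sum to $N$, there are at most $(\delta+1)^{m-1}$ admissible count vectors. By (16), $\theta_m\le\min\{1,C(\delta/\sqrt N)^{m-1}\}$.

For $\delta<m$, take $\eta$ with $(\delta-m+1)_+<\eta\le1$. Choose positive integers $l_1,\dots,l_m$, as equal as possible, with sum $N+m-1$. Let $Z$ be the $j$th coordinate vector with probability $l_j/(N+m-1+\eta)$, and zero otherwise. The event in (3) forces $N_j\le l_j-1$ for all $j$, so the number $z$ of zero samples must be at least one.

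Exactly $z$ zeros occur with probability at most $\eta^z/z!$. Given $z$, the nonnegative integers $l_j-1-N_j$ sum to $z-1$, which allows at most $z^{m-1}$ count vectors. The conditional cell probabilities are at least $1/(2m)$. By (16), each count vector has conditional probability at most

$$C\max(N-z,1)^{-(m-1)/2}\le C(2z/N)^{(m-1)/2}.$$

Consequently,

$$\theta_m\le CN^{-(m-1)/2}\sum_{z\ge1}\frac{\eta^z\,z^{3(m-1)/2}}{z!}\le C\eta N^{-(m-1)/2}.$$

Letting $\eta\downarrow(\delta-m+1)_+$ completes the proof. ∎

## APPENDIX C
## PROOF OF THEOREM 3

Take $n=N+k$. The assumptions imply that $0$ is interior to $\mathcal C$, so smoothing is available.

*Part (a).* Choose coordinates in which $V=\mathrm{Id}$, and let $\mathcal E$ be the centered ball of radius $\rho$. The first claim follows from (12). By dominated convergence, the smoothed laws are regular for small $\sigma$. For these laws, Lemma 3 gives

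$$\frac{c_0}2\operatorname{vol}G\le E\int_G\kappa(y-S_N)\,dy\le C\Pr\{S_N\in G-k\,\mathcal C\}.$$

The set $G-k\,\mathcal C$ is closed, so the bound passes to the limit.

*Part (b).* First smooth the law, and then normalize it so that $V=\mathrm{Id}$. Put $\alpha=k!\binom nk/n^k$. Since $E|X|\le2\sqrt{k/n}$ and $k!\ge(k/e)^k$,

$$\sup\kappa\le\alpha\,(4e^2n/k)^{k/2}.\tag{17}$$

For every unit vector $z$, the Cauchy–Schwarz inequality gives

$$nE\big[|W|\,|z\cdot W|\big]\le\sqrt k.\tag{18}$$

Independently of $S_N$, draw $X_1^*,\dots,X_k^*$ with density $n^k(\det W_{J_0})^2/k!$ relative to i.i.d. sampling. These points form a determinantal process with kernel $K(x,x')=nW(x)\cdot W(x')$. Its one-point intensity is $K(x,x)$, and its two-point intensity is $K(x,x)K(x',x')-K(x,x')^2$ [20]. With $X'$ an independent copy of $X$,

$$E\Big|\sum_j\tilde X_j^*\Big|^2=nE[|W|^2|\tilde X|^2]+\big|nE[|W|^2\tilde X]\big|^2-E[K(X,X')^2\,\tilde X\cdot\tilde X'].$$

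The first term is at most $k$. The second is at most $k$ by (18). The subtracted term is the squared norm of the tensor $nE[W\otimes W\otimes\tilde X]$, so it is nonnegative. For independent uniform variables $U_j\in[0,1]$, the vector $Y=\sum_jU_j\tilde X_j^*$ therefore satisfies $E|Y|^2\le2k/4+k/12\le k$.

Let $\Omega$ be the event that $|X_i|\le1$ for all $i\le N$. Since $\Pr\{|X|\le1\}\ge N/n$, we have $\Pr(\Omega)\ge e^{-k}$. Given $\Omega$, the covariance of $S_N$ has trace at most $k$. Its conditional mean has norm at most $n|E[X\mathbf 1\{|X|>1\}]|$, which is at most $\sqrt k$ by (18). It follows that $E[|S_N+Y|^2\mid\Omega]\le6k$.

Let $\gamma$ be the centered normal density with covariance $6\,\mathrm{Id}$. Use Lemma 1, restrict each parallelepiped to the one with truncated edges, and apply Jensen's inequality on $\Omega$. This gives

$$A(0)\ge\int A(y)\gamma(y)\,dy\ge\alpha\,E\gamma(S_N+Y)\ge\alpha\,e^{-k}(12\pi e)^{-k/2}.$$

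By (7), $A(0)\le(\sup\kappa)\Pr\{-S_N\in k\,\mathcal C\}$. Combining this with (17) proves (11).

*Optimality.* Let $X$ be a centered multinomial trial with $k+1$ cells of probabilities $q_j$. Let $\mathcal C$ be the $k$-dimensional convex hull of its support. For $s>0$, the event $-S_N\in s\,\mathcal C$ says that $N_j\le(N+s)q_j$ for all $j$.

For equal probabilities and $s=k$, there are at most $\binom{2k}k\le4^k$ admissible count vectors. By (16), their total probability is at most $(Ck/N)^{k/2}$ with an absolute constant $C$.

For $s<k$, take $q_j=l_j/(N+k)$, where the positive integers $l_j$ sum to $N+k$. The event would force $\sum_jN_j\le\sum_j(l_j-1)=N-1$, which is impossible. ∎
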